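# A SHORT PROOF THAT TWO-POINT PRIORS ARE LEAST FAVOURABLE ON SMALL INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter $\theta\in[\theta_0,\theta_0+m]$ is estimated under the loss $h(c(\theta)(\theta-a))$, where $h\ge0$ and $c>0$ are of class $C^2$, $h(0)=0$ and $h''>0$. A short proof is given of Boratyńska's theorem that, for small $m$, a prior on the two endpoints is least favourable and its Bayes estimator is minimax. The risk is never differentiated, and the model need only be Lipschitz in total variation. Two examples are discussed.

*Mathematics Subject Classification*: Primary 62C20; Secondary 62C10.

*Key words and phrases*: least favourable prior, minimax estimator, restricted parameter space, total variation.

## 1. Introduction

Casella and Strawderman [4] showed that, under square loss, a normal mean confined to a short interval has a least favourable prior supported by the endpoints. Related results for $L_p$-loss were obtained by Bischoff and Fieger [2] and by Eichenauer-Herrmann and Ickstadt [7]. Van Eeden and Zidek [6] treated scale-invariant squared loss. For a survey see [9].

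The closest general results are those of DasGupta [5] (square loss, multiparameter families), Bader and Bischoff [1] (convex losses) and Boratyńska [3], whose Theorem 2 is our subject. The usual method is to show that the risk has a positive second derivative in $\theta$. In [3] this takes six lemmas, which follow the Bayes estimator and the second derivative of its risk as the prior and the length of the interval vary.

We replace this analysis by one inequality, valid for every estimator. We bound the *loss* by its chord, integrate against a single measure $P_\theta$, and then exchange $P_\theta$ for the two endpoint measures. The exchange costs less than the convexity of the loss has gained. No derivative of the density or of the risk appears. The argument applies even to models in which some estimators have nonconvex risk on arbitrarily short intervals (Example 1).

The principle that the curvature of the loss prevails on a small parameter set is not new; see in particular [5]. The use of the intermediate value theorem to equalize the endpoint risks is taken from [3], and the final step is the classical minimaxity criterion [8, Section 5.1]. All of these steps are proved below. We did not have the full texts of [1], [5] and [7] at hand, and we claim no priority for the weakening of the hypotheses.

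Let $\{P_\theta:\theta\in[\theta_0,\theta_0+M]\}$, $M>0$, be probability measures on $\mathcal X$ with densities $f(\cdot,\theta)$ relative to a measure $\mu$. For $0<m\le M$ put $\theta_1=\theta_0+m$ and take $\Theta=[\theta_0,\theta_1]$ as the parameter space. As in [3], an estimator is a measurable map $\delta:\mathcal X\to\Theta$. Its risk and its average risk under a prior $\Pi$ are

$$R(\theta,\delta)=E_\theta L(\theta,\delta),\qquad r(\Pi,\delta)=\int_\Theta R(\theta,\delta)\,\Pi(d\theta).$$

A prior is least favourable if it maximizes $\inf_\delta r(\Pi,\delta)$.

The loss is subject to the following conditions:

**L1.** $L(\theta,a)=h(c(\theta)(\theta-a))$.

**L2.** $h:\mathbb R\to[0,\infty)$ is of class $C^2$, $h(0)=0$, and $h''>0$ everywhere.

**L3.** $c:[\theta_0,\theta_0+M]\to(0,\infty)$ is of class $C^2$.

The only condition on the model is:

**F.** There is $K<\infty$ such that $|P_\theta(E)-P_\tau(E)|\le K|\theta-\tau|$ for all measurable $E$ and all $\theta,\tau\in[\theta_0,\theta_0+M]$.

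These conditions follow from those of [3]. There $h$ is of class $C^3$, and there are two conditions on the supports of the endpoint densities, which we do not need. Moreover, for almost every $x$ the function $f(x,\cdot)$ is twice differentiable, with $|\partial^if/\partial\theta^i|\le g_i(x)$ for integrable $g_0,g_1,g_2$. The mean value theorem gives $|f(x,\theta)-f(x,\tau)|\le g_1(x)|\theta-\tau|$ almost everywhere, so **F** holds with $K=\int g_1\,d\mu$. As usual, the exceptional set of $x$ is understood not to depend on $\theta$. Example 2 shows that the theorem of [3] would otherwise be false.

Let $\Pi_\beta$, $\beta\in[0,1]$, give mass $\beta$ to $\theta_0$ and mass $1-\beta$ to $\theta_1$. For $p\in[0,1]$ the function

$$\ell_p(a)=(1-p)L(\theta_0,a)+pL(\theta_1,a)$$

is continuous and strictly convex, so it has a unique minimizer $d(p)$ in $\Theta$. Clearly $d(0)=\theta_0$ and $d(1)=\theta_1$. Write $f_i=f(\cdot,\theta_i)$ and define

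$$\delta^\beta=d(p_\beta),\qquad p_\beta=\begin{cases}\dfrac{(1-\beta)f_1}{\beta f_0+(1-\beta)f_1}&\text{if } f_0f_1>0,\\[2mm] 1&\text{if } f_0=0,\\ 0&\text{if } f_1=0<f_0.\end{cases}$$

This is the estimator denoted by $\delta^{\beta,m}$ in [3]. Finally, let

$$B=\max_{\theta,a\in\Theta}L(\theta,a),\qquad \kappa=\min_{\theta,a\in\Theta}\frac{\partial^2L}{\partial\theta^2}(\theta,a).$$

Both numbers depend on $m$.

## 2. Main result

**THEOREM 1.** *Assume* **L1–L3** *and* **F**. *There is $M_0>0$ such that for each $m\in(0,M_0)$ the equation*

$$R(\theta_0,\delta^{\beta})=R(\theta_1,\delta^{\beta})\tag{2.1}$$

*has a solution $\beta^*\in[0,1]$, and for any such solution the Bayes estimator $\delta^{\beta^*}$ is minimax and the prior $\Pi_{\beta^*}$ is least favourable. More precisely, this conclusion holds for every $m\in(0,M]$ with*

$$4KB\le\kappa m.\tag{2.2}$$

The proof rests on two lemmas.

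**LEMMA 1.** *For every $m\in(0,M]$ and $\beta\in[0,1]$, $\delta^\beta$ is a Bayes estimator for $\Pi_\beta$. Equation (2.1) has a solution in $[0,1]$.*

*Proof.* If $p_k\to p$, then passing to the limit in $\ell_{p_k}(d(p_k))\le\ell_{p_k}(a)$ shows that every limit point of $d(p_k)$ minimizes $\ell_p$, and so equals $d(p)$. Hence $d$ is continuous, and $\delta^\beta(x)$ is measurable in $x$ and continuous in $\beta$. The estimator $\delta^\beta$ is Bayes because it minimizes pointwise the integrand in

$$r(\Pi_\beta,\delta)=\int_{\mathcal X}\big(\beta f_0+(1-\beta)f_1\big)\,\ell_{p_\beta}(\delta)\,d\mu .$$

By bounded convergence, $G(\beta)=R(\theta_0,\delta^\beta)-R(\theta_1,\delta^\beta)$ is continuous on $[0,1]$. We have $\delta^0=\theta_1$ wherever $f_1>0$, and $\delta^1=\theta_0$ wherever $f_0>0$. Thus $R(\theta_1,\delta^0)=R(\theta_0,\delta^1)=0$, so $G(0)\ge0\ge G(1)$ and $G$ has a zero. ∎

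**LEMMA 2.** *If (2.2) holds, then for every estimator $\delta$ and every $\theta\in\Theta$,*

$$R(\theta,\delta)\le\max\{R(\theta_0,\delta),R(\theta_1,\delta)\}.$$

*Proof.* Put $s=\theta-\theta_0$ and $t=\theta_1-\theta$, so that $s+t=m$. For each $a\in\Theta$ the function $\theta\mapsto L(\theta,a)+\frac\kappa2(\theta-\theta_0)(\theta_1-\theta)$ is convex on $\Theta$, by the definition of $\kappa$. It therefore lies below its chord:

$$L(\theta,a)+\frac\kappa2\,st\le\frac tm\,L(\theta_0,a)+\frac sm\,L(\theta_1,a).$$

If $0\le\varphi\le B$, then $E_\theta\varphi=\int_0^BP_\theta(\varphi>y)\,dy$, so **F** gives

$$|E_\theta\varphi-E_\tau\varphi|\le KB|\theta-\tau|.\tag{2.3}$$

Put $a=\delta(x)$ in the chord inequality, integrate against $P_\theta$, and apply (2.3) to $\varphi=L(\theta_i,\delta)$ with $\tau=\theta_i$, $i=0,1$. This yields

$$\begin{aligned}R(\theta,\delta)+\frac\kappa2\,st&\le\frac tm\big(R(\theta_0,\delta)+KBs\big)+\frac sm\big(R(\theta_1,\delta)+KBt\big)\\&\le\max\{R(\theta_0,\delta),R(\theta_1,\delta)\}+\frac{2KB}{m}\,st.\end{aligned}$$

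By (2.2), $2KB/m\le\kappa/2$, and the lemma follows. ∎

*Proof of Theorem 1.* Since $h$ has its minimum at $0$, we have $h(0)=h'(0)=0$. Hence, as $m\to0$,

$$B=O(m^2),\qquad \kappa\to\frac{\partial^2L}{\partial\theta^2}(\theta_0,\theta_0)=h''(0)\,c(\theta_0)^2>0.$$

So (2.2) holds for all $m$ below some $M_0>0$.

Now assume (2.2). Let $\beta^*$ solve (2.1), which is possible by Lemma 1, and let $v$ be the common value of the two sides. Lemma 2 gives $R(\theta,\delta^{\beta^*})\le v$ on $\Theta$. Since $\delta^{\beta^*}$ is Bayes, for every prior $\Pi$ and every estimator $\delta$ we obtain

$$r(\Pi,\delta^{\beta^*})\le\sup_{\theta\in\Theta}R(\theta,\delta^{\beta^*})=v=r(\Pi_{\beta^*},\delta^{\beta^*})\le r(\Pi_{\beta^*},\delta)\le\sup_{\theta\in\Theta}R(\theta,\delta).$$

(The averages are defined because $R(\cdot,\delta)$ is continuous, by (2.3) and the uniform continuity of $L$ on $\Theta^2$.) Thus no estimator has maximum risk below $v$, and no prior has Bayes risk above $v$. The estimator $\delta^{\beta^*}$ and the prior $\Pi_{\beta^*}$ attain these bounds. ∎

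## 3. Examples

Neither example is needed for the proof of Theorem 1.

**EXAMPLE 1.** Let $X_1,\dots,X_n$ be independent and uniform on $(0,\theta)$, where $\theta\ge\theta_0>0$. Take the LINEX loss, given by $h(y)=e^y-y-1$ and a constant $c>0$. The density jumps at $\theta=\max_ix_i$, and [3] handles this model by a separate computation.

Here the risk need not be convex, however small $m$ is. Fix $\tau\in(\theta_0,\theta_1)$, and let $\delta=\theta_0$ if $\max_iX_i<\tau$ and $\delta=\tau$ otherwise. Then the slope of $R(\cdot,\delta)$ drops by $nL(\tau,\theta_0)/\tau>0$ at $\tau$.

Nevertheless Theorem 1 applies directly. For $\theta_0\le\theta<\tau$,

$$\sup_E|P_\theta(E)-P_\tau(E)|=1-(\theta/\tau)^n\le n(\tau-\theta)/\theta_0,$$

so we may take $K=n/\theta_0$. Also $\kappa=c^2e^{-cm}$ and $B\le\frac12c^2m^2e^{cm}$. Hence (2.2) holds whenever

$$2nm\,e^{2cm}\le\theta_0.\tag{3.1}$$

The bound in [3, Section 3] is the positive root $M'$ of

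$$n-n(n+1)cM'+(c^2\theta_0^2-n)e^{-cM'}=0.$$

Since $1-e^{-y}\le y$, this root satisfies $M'\le c\theta_0^2/n^2$. For fixed $c$ and $\theta_0$, condition (3.1) allows lengths of order $1/n$, so it is the better bound for large $n$. For small $n$ it can be worse, as Table 1 shows.

**Table 1.** Sufficient bounds on $m$ for $\theta_0=c=1$

| | $n=1$ | $n=5$ | $n=10$ |
|---|---|---|---|
| from [3] | 0.500 | 0.038 | 0.010 |
| from (3.1) | 0.283 | 0.084 | 0.045 |

**EXAMPLE 2.** Let $\mathcal X=[0,1]$ with Lebesgue measure, $\theta_0=0$, $0<m<1/4$, $L(\theta,a)=(\theta-a)^2$, and

$$f(x,\theta)=\tfrac12+\mathbf 1\{\sqrt\theta\le x<\sqrt\theta+\tfrac12\}.$$

The densities are positive and bounded. For each $\theta$, their derivatives in $\theta$ exist and vanish at all but two points $x$. So the assumptions of [3] would hold if the exceptional set could depend on $\theta$. We show that the conclusion of Theorem 1 fails for every such $m$.

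Suppose that $\beta$ solves (2.1), with common value $v$. Then $0<\beta<1$, because $\delta^0\equiv m$ and $\delta^1\equiv0$. The posterior mean $\delta^\beta$ equals a constant $a_-$ on $[0,\sqrt m)$ and a constant $a_+$ on $[\frac12,\frac12+\sqrt m)$, with $0<a_-<a_+$. Hence

$$R(\theta,\delta^\beta)\ge v+(a_+^2-a_-^2)\sqrt\theta-2m\theta\qquad(0\le\theta\le m),$$

and so $R(\tau,\delta^\beta)=v+\eta$ with $\eta>0$ for some small $\tau>0$.

Let $\delta$ be any estimator, and let $\Delta$ be its distance from $\delta^\beta$ in $L^2[0,1]$. Since $\frac12\le f\le\frac32$ and $3m<1$,

$$r(\Pi_\beta,\delta)\ge v+\Delta^2/2,\qquad R(\tau,\delta)\ge v+\eta-\Delta.$$

Take $0<\varepsilon<\min\{\eta,\frac12\}$, and let $\Pi$ be $(1-\varepsilon)\Pi_\beta$ plus mass $\varepsilon$ at $\tau$. Then

$$r(\Pi,\delta)\ge v+\varepsilon\eta+\Delta^2/4-\varepsilon\Delta\ge v+\varepsilon(\eta-\varepsilon)>v.$$

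This bound does not depend on $\delta$, so $\Pi_\beta$ is not least favourable.

In this model $|P_\theta(E)-P_\tau(E)|\le|\theta-\tau|^{1/2}$. Thus the example also shows that **F** cannot be relaxed to a Hölder condition with exponent $1/2$.
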